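# A logarithmic minimax rate for warped Gaussian functional data with monotone baseline covariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $n$ curves, each a Gaussian amplitude process composed with an independent random warping function that has identity mean. Neither the rank of the amplitude nor the parametric form of the warping is restricted. The mean pattern and the amplitude covariance are Hölder of order $s$. The covariance between the amplitude and its initial value is assumed to be strictly decreasing, and smooth with nonvanishing slope around the interval of interest. We prove that the minimax rate for the mean pattern on interior intervals is $(\log n)^{-s}$. Under a regularity condition on the second moment of the warping, the amplitude covariance has the same rate. The rate is attained by explicit estimators, at a fixed noise level and without landmarks. They use the initial measurement of each curve and one (for the mean) or two (for the covariance) further measurements at uniformly distributed times. No estimator has a better worst-case rate over this class, even if all curves are observed completely and without noise and the warping distribution is known.

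*Keywords:* Curve registration; Minimax rate; Phase and amplitude variation; Random coefficients; Sparse functional data.

## 1 Introduction

Repeated recordings of a growth process or of a movement differ in the size of their features and in their timing. Two questions then arise: (i) can the common pattern be recovered when both kinds of variation are present?; (ii) how precisely can the variation in size be described once timing is accounted for? Mixed effects models with a random warping function give a natural framework for both. See Gervini and Carter (2014), Rakêt et al. (2014) and, for a review of registration, Marron et al. (2015).

Claeskens et al. (2021) propose such a model that needs no landmarks. They expand the mean, the Gaussian amplitude effects and the logarithmic speed of the warping in B-splines. Their consistency theorem assumes that the curves lie in a fixed spline space, that the number of points per curve diverges, that the noise vanishes, and that a step of their algorithm is a contraction. They suggest that modeling bias can be controlled by adding knots. This raises the question of what is achievable when no finite basis is correct.

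Existing theory largely avoids this situation. Kneip and Gasser (1992) rely on features shared by all curves, Tang and Müller (2008) let the amplitude perturbation shrink with $n$, and Wagner and Kneip (2019) register to a space of low dimension. Chakraborty and Panaretos (2021) obtain identifiability and consistent registration for amplitudes of rank one. They also show that identifiability can fail at rank two when the amplitude distribution is unrestricted. For one template under random shifts and white noise, Bigot and Gadat (2010) derive deconvolution rates, and logarithmic rates appear in Bontemps and Gadat (2014). Without any warping, the minimax rate for the mean is polynomial in $n$ for randomly sampled curves (Cai and Yuan, 2011).

In this paper we keep two features of the model of Claeskens et al. (2021), Gaussian amplitude and independence of phase and amplitude, and drop the spline spaces. The main additional assumption is that the covariance of the amplitude with its initial value decreases strictly over time. With the smoothness conditions of Section 2.2, and on interior intervals, we obtain two results.

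First, the mean pattern can be estimated at the rate $(\log n)^{-s}$ from two noisy measurements per curve, one at time zero and one at a uniform time. A third measurement, and a condition on the second moment of the warping, give the amplitude covariance at the same rate. No individual curve is registered.

Second, this rate cannot be improved over the class, even with complete noiseless curves. In the worst case, neither denser sampling nor a better registration algorithm restores a polynomial rate.

The estimators come from rewriting the model as a regression on the initial value with random coefficients. Recovering moments of random coefficients from polynomial regressions goes back to Beran and Hall (1992); see Gaillac and Gautier (2022) for minimax theory. Cutting off frequencies at a logarithmic level is classical in deconvolution (Fan, 1991). The lower bound hides the phase of a rapid oscillation, a device familiar from multi-reference alignment (Bandeira et al., 2020). The difficulty here is that a noiseless curve usually reveals its own warping. We overcome it with a smooth Gaussian amplitude whose distribution depends analytically on the warping parameter in total variation.

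Section 2 gives the model and its regression form. Section 3 presents the estimators and their rates, and Section 4 the lower bound. Section 5 discusses the scope of the results. Proofs are in the Appendices.

## 2 The model and its regression form

### 2.1 A functional mixed model with unrestricted warping

For $i=1,\dots,n$, let
$$Y_i(t)=X_i\{w_i^{-1}(t)\},\qquad t\in[0,1]. \tag{1}$$
The $X_i$ are i.i.d. continuous Gaussian processes with mean $\mu$ and covariance $K$. The $w_i$ are i.i.d. random increasing homeomorphisms of $[0,1]$, independent of the $X_i$. The time scale is fixed by the usual normalization $\mathrm E\,w_i(u)=u$.

The estimators use only
$$Y_{ij}=Y_i(t_{ij})+\varepsilon_{ij},\qquad j=0,1,2. \tag{2}$$
Here $t_{i0}=0$, the times $t_{i1},t_{i2}$ are uniform on $[0,1]$, and $\varepsilon_{ij}\sim\mathcal N(0,\sigma^2)$ with $\sigma^2\ge0$ unknown. Times, errors, amplitudes and warpings are mutually independent. We drop the index $i$ for a generic subject.

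### 2.2 Assumptions

Fix $s>0$, $L\ge1$ and nondegenerate closed intervals $I$ and $J$ with $I\subset\operatorname{int}J$ and $J\subset(0,1)$. The Hölder space $C^\beta$ consists of functions whose derivatives of order $\lceil\beta\rceil-1$ are Hölder with exponent $\beta-\lceil\beta\rceil+1$.

**Assumption A.** *We have $\|\mu\|_{C^s[0,1]}\le L$, $\|K\|_{C^s([0,1]^2)}\le L$, $K(0,0)\ge1/L$ and $\sigma^2\le L$.*

**Assumption B.** *The function $K(0,\cdot)$ is strictly decreasing on $[0,1]$. On $J$, its $C^{s+2}$ norm is at most $L$ and its derivative is at most $-1/L$.*

Assumption B holds, for large enough $L$, for stationary Matérn and squared exponential covariances. It is unaffected by adding an independent Gaussian component that vanishes at time zero.

The next assumption is not needed for the mean.

**Assumption C.** *The function $W(u,v)=\mathrm E\{w(u)w(v)\}$ satisfies $\|W\|_{C^{s+2}(J^2)}\le L$ and $\partial_1\partial_2W\ge1/L$ on $J^2$.*

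Let $\mathcal P_{AB}$ and $\mathcal P_{ABC}$ be the classes of models satisfying the indicated assumptions. Constants $c,C>0$ may change from line to line. They do not depend on $n$ or on the model within the class.

### 2.3 The initial value as a regressor

Every warping fixes time zero, so $Y_0=X(0)+\varepsilon_0$ is free of phase variation. Put
$$\sigma_0^2=K(0,0)+\sigma^2,\qquad Z=\frac{\mu(0)-Y_0}{\sigma_0},\qquad f(u)=\operatorname{Cov}\{X(u),Z\}=-\frac{K(0,u)}{\sigma_0}.$$
Then $Z$ is standard normal, $f$ is strictly increasing and $|f|\le\sqrt L$. For $j=1,2$, define the latent time $H_j=w^{-1}(t_j)$ and $B_j=f(H_j)$. Write $\mathbf Y=(Y_1,Y_2)$ and $\mathbf B=(B_1,B_2)$.

**Lemma 1.** *Under Assumptions A and B the following hold.*

1. *$\mathbf Y=\mathbf A+\mathbf BZ$ for a random vector $\mathbf A$ such that $(\mathbf A,\mathbf B)$ is independent of $Z$.*
2. *The distribution function $F$ of $B_1$ equals $f^{-1}$ on $f([0,1])$. The distribution function of $\mathbf B$ is $S(x_1,x_2)=W\{F(x_1),F(x_2)\}$.*
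3. *The conditional moments are*
$$\mathrm E(Y_1\mid\mathbf B)=\mu(H_1),\qquad \mathrm E(Y_1^2\mid\mathbf B)=K(H_1,H_1)+\mu(H_1)^2+\sigma^2,$$
$$\mathrm E(Y_1Y_2\mid\mathbf B)=K(H_1,H_2)+\mu(H_1)\mu(H_2).$$

Thus the unobserved slope $B_1$ acts as a clock. The value $\mu(u)$ is the regression of $Y_1$ on $B_1$, evaluated at the $u$-quantile of $B_1$.

## 3 Estimation procedure and asymptotic properties

### 3.1 Fourier transforms in the unobserved slope

For $l=0,1,2$, $\lambda\in\mathbb R$ and a unit vector $\mathbf v\in\mathbb R^2$, let
$$\phi_l(\lambda,\mathbf v)=\mathrm E\big\{(\mathbf v^\top\mathbf Y)^l\exp(i\lambda\mathbf v^\top\mathbf B)\big\}.$$
With $\mathrm{He}_j$ the monic Hermite polynomials for the standard normal law, define
$$\Gamma_l(\lambda,y,z)=\sum_{j\ge0}\frac{l!\,(i\lambda)^j\,y^{j+l}\,\mathrm{He}_j(z)}{j!\,(j+l)!}.$$
Let $\hat m$ and $\hat\sigma_0^2$ be the sample mean and variance of the $Y_{i0}$, truncated to $[-L,L]$ and $[1/L,2L]$ respectively. Set
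$$\hat Z_i=\frac{\hat m-Y_{i0}}{\hat\sigma_0},\qquad \hat\phi_l(\lambda,\mathbf v)=\frac1n\sum_{i=1}^n\Gamma_l(\lambda,\mathbf v^\top\mathbf Y_i,\hat Z_i).$$

**Lemma 2.** *Under Assumptions A and B, there is a constant $C_1$ depending only on $L$ such that, for all $l,\lambda,\mathbf v$ as above and $n\ge2$,*
$$\mathrm E|\hat\phi_l(\lambda,\mathbf v)-\phi_l(\lambda,\mathbf v)|\le C_1e^{C_1|\lambda|}n^{-1/2}.$$

### 3.2 The mean pattern

Fix an even real Schwartz function $\kappa$ whose Fourier transform $\kappa^*$ is supported in $[-1,1]$ and equals one near zero. For a cutoff $\Omega$, put $\kappa_\Omega(x)=\Omega\kappa(\Omega x)$. With $\bar b=\sqrt L+1$ and $|x|\le\bar b$, let
$$k_x(\lambda)=\frac{\kappa^*(\lambda/\Omega)}{2\pi}\int_{-\bar b}^xe^{-i\lambda y}dy,\qquad G_x(b)=\int k_x(\lambda)e^{i\lambda b}d\lambda=\int_{-\bar b}^x\kappa_\Omega(y-b)\,dy.$$
The function $G_x$ is a smoothed indicator of $\{b\le x\}$. Define
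$$q_l(x)=\int\partial_xk_x(\lambda)\,\phi_l\{\lambda,(1,0)^\top\}\,d\lambda=\mathrm E\{Y_1^l\kappa_\Omega(x-B_1)\}. \tag{3}$$
A hat on $q_l$, and on the functions in (5) and (6) below, means that $\phi_l$ is replaced by $\hat\phi_l$ and the real part is taken.

Let $\hat F(x)=\int_{-\bar b}^x\hat q_0$. Let $\hat f(u)$ be the smallest minimizer of $x\mapsto\int_{-\bar b}^x(\hat F-u)$ over $[-\bar b,\bar b]$. The estimator of the mean is
$$\hat\mu(u)=\frac{\hat q_1\{\hat f(u)\}}{\hat q_0\{\hat f(u)\}}. \tag{4}$$
Throughout, a ratio with zero denominator is set to zero, and the final estimators are truncated to $[-L,L]$.

**Theorem 1.** *There is $c_0>0$, depending only on $L$, such that with $\Omega=c_0\log n$ and for all $n\ge2$,*
$$\sup_{\mathcal P_{AB}}\ \mathrm E\sup_{u\in I}|\hat\mu(u)-\mu(u)|\le C(\log n)^{-s}.$$

The estimator uses only the pairs $(Y_{i0},Y_{i1})$. It needs neither $s$, nor $\sigma^2$, nor the recorded times $t_{i1}$. No smoothness of the warpings is required.

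### 3.3 The covariances

With $\zeta=(\zeta_1,\zeta_2)$, define
$$S_\Omega(x_1,x_2)=\iint k_{x_1}(\zeta_1)k_{x_2}(\zeta_2)\,\phi_0(|\zeta|,\zeta/|\zeta|)\,d\zeta=\mathrm E\{G_{x_1}(B_1)G_{x_2}(B_2)\}, \tag{5}$$
$$T(x_1,x_2)=-\iint k_{x_1}(\zeta_1)k_{x_2}(\zeta_2)\,|\zeta|^2\phi_2(|\zeta|,\zeta/|\zeta|)\,d\zeta. \tag{6}$$
The function $T$ contains the product $Y_1Y_2$ that we want, but also the squares $Y_1^2$ and $Y_2^2$. The contribution of the squares is estimated and removed. Put
$$\hat r(x_1,x_2)=\frac{\partial_1\hat S_\Omega(x_1,x_2)}{\hat q_0(x_1)},\qquad \hat N(x_1,x_2)=\hat r(x_1,x_2)\,\hat q_2'(x_1)+\hat q_2(x_1)\,\partial_1\hat r(x_1,x_2),$$
$$\hat M(x_1,x_2)=\frac{\hat T(x_1,x_2)-\hat N(x_1,x_2)-\hat N(x_2,x_1)}{2\,\partial_1\partial_2\hat S_\Omega(x_1,x_2)}.$$
The estimators are
$$\hat K(u,v)=\hat M\{\hat f(u),\hat f(v)\}-\hat\mu(u)\hat\mu(v),\qquad \hat W(u,v)=\hat S_\Omega\{\hat f(u),\hat f(v)\}.$$

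**Theorem 2.** *With $\Omega$ as in Theorem 1 and for all $n\ge2$,*
$$\sup_{\mathcal P_{ABC}}\mathrm E\sup_{I^2}|\hat K-K|\le C(\log n)^{-s},\qquad \sup_{\mathcal P_{ABC}}\mathrm E\sup_{I^2}|\hat W-W|\le C(\log n)^{-s-2}.$$

Since $\operatorname{Cov}\{w(u),w(v)\}=W(u,v)-uv$, this estimates the phase covariance as well as the amplitude covariance.

## 4 Optimality for completely observed curves

### 4.1 The lower bound

**Theorem 3.** *There are a warping distribution $\nu$ and constants $L_0,c>0$, depending only on $s,I,J$, with the following property. Let $L\ge L_0$, and let $\mathcal P_\nu$ consist of the models in $\mathcal P_{ABC}$ with $w\sim\nu$. For all large $n$,*
$$\inf_{\tilde\mu}\sup_{\mathcal P_\nu}\mathrm E\|\tilde\mu-\mu\|_{L^2(I)}\ge c(\log n)^{-s},\qquad \inf_{\tilde K}\sup_{\mathcal P_\nu}\mathrm E\|\tilde K-K\|_{L^2(I^2)}\ge c(\log n)^{-s}.$$
*The infima are over all, possibly randomized, estimators based on the complete noiseless curves (1).*

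Data of the form (2) can be generated from complete curves for any given $\sigma^2$. Theorems 1–3 therefore give the following.

**Corollary 1.** *Let $L\ge L_0$ and $2\le q\le\infty$. The minimax risks for $\mu$ in $L^q(I)$ over $\mathcal P_{AB}$, and for $K$ in $L^q(I^2)$ over $\mathcal P_{ABC}$, are of exact order $(\log n)^{-s}$. This holds both for the data (2) and for complete noiseless curves.*

A heuristic explains the exponent. A subject whose initial value is $z$ standard deviations from the mean reveals its latent times up to a Gaussian blur of width about $1/z$. Such subjects have probability about $e^{-z^2/2}$, and the blur damps frequency $\omega$ by about $e^{-\omega^2/(2z^2)}$. The best product is $e^{-\omega}$, so only frequencies up to order $\log n$ are visible.

### 4.2 Two models that cannot be distinguished

**The warping.** Let $\ell(t)=-\cot(\pi t)$ and $\tau\sim\mathcal N(0,1)$. The function $\Lambda(x)=\mathrm E\,\ell^{-1}(x-\tau)$ is an increasing diffeomorphism from $\mathbb R$ to $(0,1)$. Write $x(u)=\Lambda^{-1}(u)$, and let $\nu$ be the law of
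$$w(u)=\ell^{-1}\{x(u)-\tau\}.$$
Then $\mathrm E\,w(u)=u$ and $x\{w^{-1}(t)\}=\ell(t)+\tau$. In the coordinate $x$, the random part of the warping is a translation.

**The amplitude.** Choose a nonzero, even, smooth $\rho_0\ge0$ supported in $[-1/4,1/4]$. Take its support so small that its Fourier transform is positive on $x(J)$. Put $\rho=\rho_0*\rho_0$ and define $\Phi$ by
$$\Phi'(x)=\int e^{i\lambda x}\rho(\lambda)\,d\lambda,\qquad \Phi(-\infty)=0.$$
Scale $\rho_0$ so that $\Phi(+\infty)=1$. The function $\Phi'$ is nonnegative, analytic, rapidly decreasing and positive on $x(J)$. In particular $\Phi$ is strictly increasing.

Fix a real $\chi\in C_c^\infty(-1,1)$ equal to one on $[-1/2,1/2]$, and set
$$\mathcal F\gamma(x)=\int_{-1}^1e^{i\lambda x}\chi(\lambda)\gamma(\lambda)\,d\lambda.$$
Let $m=2\lceil s\rceil+1$. Let $E$ be the space of complex functions on $[-1,1]$ with $m$ continuous derivatives, whose derivatives of orders $0,\dots,m$ vanish at $-1$. For $\omega\ge1$, a state $\mathbf z=(\xi_0,\xi_1,\gamma_0,\gamma_1)\in\mathbb R^2\times E^2$ determines the curve
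$$\mathcal X_{\mathbf z}(x)=\xi_0+(\xi_1-\xi_0)\Phi(x)+\operatorname{Re}\mathcal F\gamma_0(x)+\omega^{-s}\operatorname{Re}\{e^{i\omega x}\mathcal F\gamma_1(x)\}. \tag{7}$$

Let $\xi_0,\xi_1$ be standard normal. Let $\beta_0,\beta_1\in E$ be such that $\beta_0^{(m)},\beta_1^{(m)}$ are complex Brownian motions, with independent standard real and imaginary parts. All four are independent. For $a\in(0,1]$ and $\varphi\in\mathbb R$, let $Q_\varphi$ be the law of
$$\big(\xi_0,\ \xi_1,\ \beta_0,\ \beta_1+ae^{i\varphi}(1+\xi_1)\rho\big).$$
The two amplitudes are $X^\varphi(u)=\mathcal X_{\mathbf z}\{x(u)\}$ with $\mathbf z\sim Q_\varphi$, for $\varphi=0$ and $\varphi=\pi$, extended by continuity to $[0,1]$.

**Translation of states.** Put $\rho_\tau(\lambda)=\rho(\lambda)\int_0^\tau e^{i\lambda y}dy$ and
$$\Theta_\tau\mathbf z=\big(\xi_0,\ \xi_1,\ e^{i\lambda\tau}\gamma_0+(\xi_1-\xi_0)\rho_\tau,\ e^{i\lambda\tau}\gamma_1\big).$$
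These maps form a group, because $\rho_{\tau+\tau'}=\rho_\tau+e^{i\lambda\tau}\rho_{\tau'}$. The next lemma is the key step. Its constants do not involve $\omega$.

**Lemma 3.** *There are $a\in(0,1]$ and $C$ such that, for every measurable $\psi:\mathbb R^2\times E^2\to[-1,1]$, the function*
$$\Psi(\tau,\varphi)=\int\psi(\Theta_\tau\mathbf z)\,Q_\varphi(d\mathbf z)$$
*extends to $\{|\operatorname{Im}\tau|<a\}\times\mathbb R$ as a continuous function that is holomorphic in $\tau$ and bounded by $C$.*

## 5 Conclusion and further discussion

Under Assumptions A–C, phase and amplitude covariances can be separated on interior intervals at any rank, from three noisy measurements per curve. The price is a logarithmic rate for the mean and the amplitude covariance, and complete observation does not lower it. In this class, a finite basis is therefore a substantive restriction. No choice of the number of knots yields a uniformly polynomial rate.

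The results have limits. The upper bounds need Assumption B. It fails for the diagonal B-spline covariance of Claeskens et al. (2021) when there are interior knots, because $K(0,\cdot)$ then vanishes beyond the first one. We do not know the minimax rate without this assumption. The lower bound is a worst-case statement. It uses an amplitude of infinite rank and a one-parameter warping that is not of their spline form, and it leaves room for faster rates in smaller models. We do not claim that the rate for $W$ is optimal, and we have not studied finite-sample performance.

## A Proof of results in Section 2

### A.1 Proof of Lemma 1

The pair $(X,Z)$ is jointly Gaussian, so $R=X-fZ$ is independent of $Z$. The vector $(H_1,H_2,\varepsilon_1,\varepsilon_2)$ is independent of $(X,Z)$. Part 1 follows with $A_j=R(H_j)+\varepsilon_j$.

For part 2,
$$\mathrm P(H_1\le u,H_2\le v)=\mathrm P\{t_1\le w(u),\,t_2\le w(v)\}=W(u,v).$$
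Taking $v=1$ shows that $H_1$ is uniform. Now use that $f$ is continuous and strictly increasing.

Conditioning on $\mathbf B$ is the same as conditioning on $(H_1,H_2)$, which is independent of $X$ and of the errors. This gives part 3. □

## B Proof of results in Section 3

### B.1 Proof of Lemma 2

Here all constants depend only on $L$. Write $y=\mathbf v^\top\mathbf Y=\alpha+\beta Z$, where $\alpha=\mathbf v^\top\mathbf A$ and $\beta=\mathbf v^\top\mathbf B$. By Lemma 1 and $j$ Gaussian integrations by parts in $Z$,
$$\mathrm E\{y^{j+l}\mathrm{He}_j(Z)\}=\frac{(j+l)!}{l!}\,\mathrm E(\beta^jy^l). \tag{8}$$

Given the latent times, $y$ is Gaussian with bounded mean and variance. Hence its $L^q$ norm is at most $C\sqrt q$ for $q\ge1$. The formula $\mathrm{He}_j(z)=\mathrm E(z+iN)^j$, with $N$ standard normal, gives $|\mathrm{He}_j(z)|\le(|z|+\sqrt j)^j$. By the Cauchy–Schwarz inequality and $j^j\le e^jj!$,
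$$\big\|\,|y|^{j+l}(|Z|+\sqrt j)^j\big\|_{L^2}\le C^{j+1}j!. \tag{9}$$
So the series defining $\Gamma_l$ can be integrated term by term, and (8) yields $\mathrm E\,\Gamma_l(\lambda,y,Z)=\phi_l(\lambda,\mathbf v)$.

Next, $|\hat Z_i-Z_i|\le\eta(1+|Z_i|)$, where
$$\eta=|\sigma_0/\hat\sigma_0-1|+|\hat m-\mu(0)|/\hat\sigma_0.$$
The truncations ensure $\eta\le C$ and $\mathrm E\eta^2\le C/n$. Since $\mathrm{He}_j'=j\,\mathrm{He}_{j-1}$,
$$|\mathrm{He}_j(\hat Z_i)-\mathrm{He}_j(Z_i)|\le\eta\,C^j(|Z_i|+\sqrt j)^j.$$
Use (9) for the sampling error. For the error caused by $\hat Z_i$, use (9) and the Cauchy–Schwarz inequality. Together they give
$$\mathrm E\Big|\frac1n\sum_iy_i^{j+l}\mathrm{He}_j(\hat Z_i)-\mathrm E\{y^{j+l}\mathrm{He}_j(Z)\}\Big|\le C^{j+1}j!\,n^{-1/2}.$$
Multiplying by $l!\,|\lambda|^j/\{j!(j+l)!\}$ and summing over $j$ proves the lemma. □

### B.2 Preliminaries

**Stochastic error.** Let $\mathcal E$ be the event on which $\hat q_0,\hat q_1,\hat q_2,\hat S_\Omega,\hat T$, and their derivatives up to order two, are within $n^{-1/4}$ of their population versions, uniformly over arguments in $[-\bar b,\bar b]$.

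The integrals (3), (5) and (6) involve only frequencies of modulus at most $\sqrt2\,\Omega$. Their weights, and the derivatives of these weights, are bounded by a fixed power of $1+\Omega$. Lemma 2 and Markov's inequality therefore give
$$\mathrm P(\mathcal E^c)\le C(1+\Omega)^Ce^{\sqrt2C_1\Omega}n^{-1/4}\le Cn^{-1/8}$$
for $c_0=1/(16C_1)$. The final estimators are bounded. It thus suffices to prove the stated error bounds on $\mathcal E$ for large $n$.

**Smoothing error.** Fix a closed interval $I_1$ with $I\subset\operatorname{int}I_1$ and $I_1\subset\operatorname{int}J$, and put $D=f(I_1)$. On $J$ we have $c\le f'\le C$. So the gaps between the endpoints of $f(I)$, $D$ and $f(J)$ are bounded below.

Call a term *negligible* if it is uniformly $O(\Omega^{-q})$ for every $q$. Since $|B_j|\le\bar b-1$, on the range of $B_j$ we have
$$G_x(b)=\int_{-\infty}^{x-b}\kappa_\Omega(y)\,dy+\text{negligible}, \tag{10}$$
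and (10) may be differentiated in $x$ and $b$.

Let $g$ be a bounded function or a finite signed measure on $\mathbb R^d$, $d\in\{1,2\}$. Suppose that on $f(J)^d$ it coincides with a $C^\beta$ function, also denoted $g$. Then, for $|\alpha|<\beta$,
$$\sup_{D^d}\big|\partial^\alpha(\kappa_\Omega^{\otimes d}*g)-\partial^\alpha g\big|\le C\Omega^{|\alpha|-\beta}. \tag{11}$$
The constant depends on $g$ only through its global bound (or total variation) and its local $C^\beta$ norm. Indeed, $\kappa$ has integral one and all its higher moments vanish, so the convolution reproduces the Taylor polynomial of $g$ at the evaluation point. The Taylor remainder contributes $O(\Omega^{|\alpha|-\beta})$. The region outside $f(J)^d$ contributes a negligible term, by the rapid decay of $\kappa$ and its derivatives.

By Lemma 1, the measures $\mathrm E(Y_1^l;B_1\in dx)$ have the following densities on $f(J)$, where $u=F(x)$:
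$$g_0=F',\qquad g_1=g_0\,\mu(u),\qquad g_2=g_0\,\{K(u,u)+\mu(u)^2+\sigma^2\}.$$
There, $F\in C^{s+2}$ and $g_1,g_2\in C^s$ with bounded norms, and $c\le g_0\le C$. Hence, on $\mathcal E$ and uniformly on $D$,
$$\begin{gathered}\hat F-F=O(\Omega^{-s-2}),\qquad \hat q_0-g_0=O(\Omega^{-s-1}),\\ \hat q_0'-g_0'=O(\Omega^{-s}),\qquad \hat q_l-g_l=O(\Omega^{-s})\quad(l=1,2).\end{gathered} \tag{12}$$

### B.3 Proof of Theorem 1

For $u\in I$, the function $\Pi_u(x)=\int_{-\bar b}^x(F-u)$ is convex with minimum at $f(u)$. Since $F'\ge c$ on $f(J)$,
$$\Pi_u(x)-\Pi_u\{f(u)\}\ge c\min\{|x-f(u)|^2,1\}.$$
For any distribution function, $|\int_{-\bar b}^x\{F(v-y)-F(v)\}\,dv|\le|y|$. Together with (10), this gives on $\mathcal E$
$$\sup_{|x|\le\bar b}\Big|\int_{-\bar b}^x(\hat F-F)\Big|\le C/\Omega.$$
It follows that $|\hat f(u)-f(u)|\le C\Omega^{-1/2}$ uniformly on $I$.

For large $n$, the minimizer $\hat f(u)$ is therefore interior to $D$, and $\hat F\{\hat f(u)\}=u$. By (12),
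$$\sup_{u\in I}|F\{\hat f(u)\}-u|\le C\Omega^{-s-2}. \tag{13}$$
Again by (12), $\hat q_1/\hat q_0=\mu\circ F+O(\Omega^{-s})$ on $D$. Consequently
$$\sup_I|\hat\mu-\mu|\le C\Omega^{-s}+C\Omega^{-(s+2)\min(s,1)}\le C\Omega^{-s}.\qquad\square$$

### B.4 Proof of Theorem 2

All bounds below hold on $\mathcal E$, uniformly for $(x_1,x_2)\in D^2$.

By Assumption C, $S$ has bounded $C^{s+2}$ norm on $f(J)^2$, and $\partial_1\partial_2S\ge c$ there. Equations (10) and (11) give
$$\partial^\alpha(\hat S_\Omega-S)=O(\Omega^{|\alpha|-s-2}),\qquad|\alpha|\le2. \tag{14}$$
With (13), this proves the bound for $\hat W$.

Let $r(b,x)=\partial_1S(b,x)/g_0(b)$. On $f(J)^2$ this is a version of $\mathrm P(B_2\le x\mid B_1=b)$, and it has bounded $C^{s+1}$ norm. By (12) and (14),
$$\hat r-r=O(\Omega^{-s-1}),\qquad\partial_1\hat r-\partial_1r=O(\Omega^{-s}). \tag{15}$$

**Decomposition of $T$.** Expanding $(\zeta^\top\mathbf Y)^2$ in (6) gives
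$$T=\mathrm E\big\{Y_1^2G_{x_1}''(B_1)G_{x_2}(B_2)+2Y_1Y_2G_{x_1}'(B_1)G_{x_2}'(B_2)+Y_2^2G_{x_1}(B_1)G_{x_2}''(B_2)\big\}.$$
Define
$$M(x_1,x_2)=K\{F(x_1),F(x_2)\}+\mu\{F(x_1)\}\mu\{F(x_2)\},$$
$$N(x_1,x_2)=\mathrm E\{Y_1^2\kappa_\Omega'(x_1-B_1)G_{x_2}(B_2)\}.$$
By Lemma 1, the measure $\mathrm E(Y_1Y_2;\mathbf B\in dx)$ has the $C^s$ density $M\,\partial_1\partial_2S$ on $f(J)^2$. Using (10), (11) and the exchangeability of the two measurements,
$$T=2M\,\partial_1\partial_2S+N(x_1,x_2)+N(x_2,x_1)+O(\Omega^{-s}). \tag{16}$$

**The term $N$.** The conditional moment $\mathrm E(Y_1^2\mid\mathbf B)$ depends only on $B_1$. Applying (10) and (11) to the conditional distribution function of $B_2$ gives, for almost every $b\in f(J)$,
$$\mathrm E\{G_{x_2}(B_2)\mid B_1=b\}=r(b,x_2)+O(\Omega^{-s-1}).$$
As $\|\kappa_\Omega'\|_{L^1}=C\Omega$, we obtain
$$N(x_1,x_2)=\int_{f(J)}\kappa_\Omega'(x_1-b)\,g_2(b)\,r(b,x_2)\,db+O(\Omega^{-s}).$$

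Split $r(b,x_2)$ into $r(x_1,x_2)$ and a difference. The first part contributes $r(x_1,x_2)\,q_2'(x_1)$, up to a negligible term. For the second part, consider
$$b\mapsto g_2(b)\{r(b,x_2)-r(x_1,x_2)\}.$$
This is the product of a $C^s$ function and a $C^{s+1}$ function that vanishes at $x_1$. It therefore equals a polynomial in $b-x_1$ plus $O(|b-x_1|^{s+1})$. The linear coefficient of that polynomial is $g_2(x_1)\,\partial_1r(x_1,x_2)$.

The integral $\int_{\mathbb R}\kappa_\Omega'(x_1-b)(b-x_1)^j\,db$ is one for $j=1$ and zero for every other integer $j\ge0$. The remainder contributes $O(\Omega^{-s})$. Hence
$$N(x_1,x_2)=r(x_1,x_2)\,q_2'(x_1)+g_2(x_1)\,\partial_1r(x_1,x_2)+O(\Omega^{-s}).$$
Since $q_2'=O(\Omega)$, equations (12) and (15) show that $\hat N-N=O(\Omega^{-s})$.

**Conclusion.** By (14), (16) and $\partial_1\partial_2S\ge c$, we get $\hat M-M=O(\Omega^{-s})$ on $D^2$. Evaluating at $(\hat f(u),\hat f(v))$, and using (13) and the bound on $\hat\mu$ from Section B.3, gives $\sup_{I^2}|\hat K-K|\le C\Omega^{-s}$. □

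## C Proof of results in Section 4

### C.1 Proof of Lemma 3

Let $P_*$ be the law of $(\xi_0,\xi_1,\beta_0,\beta_1)$. Under $P_*$, the coordinate process $\mathbf V=(\gamma_0^{(m)},\gamma_1^{(m)})$ is a standard Brownian motion in $\mathbb R^4$, indexed by $\lambda\in[-1,1]$. We include $\xi_0,\xi_1$ in the initial $\sigma$-field.

For real $\tau$, the image law $\Theta_\tau Q_\varphi$ is realized by $\gamma_j=e^{i\lambda\tau}\beta_j+h_j$, where
$$h_0=(\xi_1-\xi_0)\rho_\tau,\qquad h_1=ae^{i\varphi}(1+\xi_1)e^{i\lambda\tau}\rho.$$
Write $\partial$ for differentiation in $\lambda$. Then $(\partial-i\tau)^m(\gamma_j-h_j)=e^{i\lambda\tau}\beta_j^{(m)}$, and one further differentiation gives
$$d\gamma_j^{(m)}=D_j\,d\lambda+e^{i\lambda\tau}d\beta_j^{(m)},\qquad D_j=\{\partial^{m+1}-(\partial-i\tau)^{m+1}\}\gamma_j+(\partial-i\tau)^{m+1}h_j. \tag{17}$$
The driving terms in (17) are again independent complex Brownian motions. The operator in braces has order at most $m$, and each of its coefficients contains a factor $\tau$. So (17) is a linear stochastic differential equation for the derivatives of $\gamma_j$ up to order $m$, and it has a unique solution.

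Regard $(D_0,D_1)$ as a vector $\mathbf D\in\mathbb R^4$. Each of its four coordinates extends to an entire function of $\tau$. For complex $\tau$ with $|\tau|<a\le1$,
$$|\mathbf D|\le Ca\,\Xi,\qquad\Xi=1+|\xi_0|+|\xi_1|+\sup_\lambda|\mathbf V(\lambda)|,$$
with $C$ independent of $a$ and $\varphi$. The variable $\Xi$ has Gaussian tails under $P_*$. We can therefore fix $a$ so small that
$$\sup_{|\tau|<a,\ \varphi}\ \mathrm E_*\exp\Big(10\int|\mathbf D|^2d\lambda\Big)<\infty. \tag{18}$$

Define, with the bilinear dot product,
$$\mathcal L_{\tau,\varphi}=\exp\Big(\int\mathbf D\cdot d\mathbf V-\frac12\int\mathbf D\cdot\mathbf D\,d\lambda\Big).$$
For real $\tau$ with $|\tau|<a$, (18) implies Novikov's condition. By Girsanov's theorem (Karatzas and Shreve, 1991, Section 3.5) and uniqueness in (17), $\mathcal L_{\tau,\varphi}$ is the density of $\Theta_\tau Q_\varphi$ with respect to $P_*$.

For complex $\tau$, let $\mathcal M$ be the terminal value of the stochastic exponential of $4\int\operatorname{Re}\mathbf D\cdot d\mathbf V$. Then $\mathrm E_*\mathcal M\le1$ and
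$$|\mathcal L_{\tau,\varphi}|^2\le\mathcal M^{1/2}\exp\Big(5\int|\mathbf D|^2d\lambda\Big).$$
By the Cauchy–Schwarz inequality and (18), the family $\mathcal L_{\tau,\varphi}$ is bounded in $L^2(P_*)$.

Almost surely, $\mathcal L_{\tau,\varphi}$ is continuous in $(\tau,\varphi)$ and holomorphic in $\tau$. Indeed, the first term of $D_j$ contributes a polynomial in $\tau$ to the stochastic integral. The second term is smooth in $\lambda$ and can be integrated by parts.

For real $\tau_0$, the group property gives
$$\Psi(\tau_0+\tau,\varphi)=\mathrm E_*\{(\psi\circ\Theta_{\tau_0})\,\mathcal L_{\tau,\varphi}\}$$
for real $|\tau|<a$. By uniform integrability and Morera's theorem, the right-hand side is jointly continuous, and holomorphic on the disc $|\tau|<a$. It is bounded independently of $\tau_0$, $\varphi$ and $\psi$. These extensions agree on the real axis, hence on overlapping discs, and the discs cover the strip. □

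### C.2 Proof of Theorem 3

Take $a$ from Lemma 3.

**Step 1: both models belong to the class.** Each $X^\varphi$ is Gaussian. We have $X^\varphi(0)=\xi_0$ and $K(0,u)=1-\Phi\{x(u)\}$, so Assumption B holds for large $L$. The function $W$ is smooth on $(0,1)^2$, with $\partial_1\partial_2W=\mathrm E\{w'(u)w'(v)\}>0$. So Assumption C holds for large $L$ too.

It remains to check Assumption A uniformly in $\omega$. The function $\Lambda'$ is the convolution of a Cauchy density and a normal density. Hence $\Lambda'\asymp(1+x^2)^{-1}$, and every derivative of $\Lambda'$ is $O\{(1+x^2)^{-1}\}$. The operator $\partial_u^j$ is therefore a combination of $\partial_x,\dots,\partial_x^j$ with coefficients $O\{(1+|x|)^{2j}\}$.

Integration by parts gives, for every $j$,
$$|(\mathcal F\gamma)^{(j)}(x)|\le C_j\|\gamma\|_{C^m}(1+|x|)^{-m},$$
and $m>2\lceil s\rceil$. Put $\|\mathbf z\|=|\xi_0|+|\xi_1|+\|\gamma_0\|_{C^m}+\|\gamma_1\|_{C^m}$. As functions of $u\in[0,1]$, the first three terms of (7) then have $C^s$ norm at most $C\|\mathbf z\|$. The derivative of order $j\le\lceil s\rceil$ of the last term is bounded by $C\|\mathbf z\|\omega^{j-s}$. By interpolation, its $C^s$ norm is also at most $C\|\mathbf z\|$.

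Thus $\mathrm E\|X^\varphi\|_{C^s[0,1]}^2\le C$, which bounds the $C^s$ norms of the mean and the covariance. Also $K(0,0)=1$. Both models therefore lie in $\mathcal P_\nu$ for $L\ge L_0$, with $L_0$ independent of $\omega$.

**Step 2: the parameters are separated.** Write $x=x(u)$ and $y=x(v)$. Since $\mathcal F\rho=\Phi'$,
$$\mu^0(u)-\mu^\pi(u)=2a\omega^{-s}\Phi'(x)\cos(\omega x),$$
$$K^0(u,v)-K^\pi(u,v)=2a\omega^{-s}\{\Phi(y)\Phi'(x)\cos(\omega x)+\Phi(x)\Phi'(y)\cos(\omega y)\}.$$
By the Riemann–Lebesgue lemma, their norms in $L^2(I)$ and $L^2(I^2)$ are at least $c\,\omega^{-s}$ for large $\omega$.

**Step 3: the distributions are close.** We have $\mathcal F\rho_\tau(x)=\Phi(x+\tau)-\Phi(x)$. Translating the curve (7) by $\tau$ thus amounts to multiplying $\gamma_1$ by $e^{i\omega\tau}$ and then applying $\Theta_\tau$. The law of $\beta_1$ is rotation invariant, so this multiplication sends $Q_\varphi$ to $Q_{\varphi+\omega\tau}$.

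Let $\mathsf n$ be the standard normal density. In model $\varphi$, the observed curve therefore has the law of $\mathcal X_{\mathbf z}\circ\ell$, where
$$\mathbf z\sim\bar Q_\varphi=\int\mathsf n(\tau)\,\Theta_\tau Q_{\varphi+\omega\tau}\,d\tau.$$
The map from $\mathbf z$ to the curve is the same in both models. It suffices to bound the total variation distance between $\bar Q_0$ and $\bar Q_\pi$.

For $\psi$ as in Lemma 3, the function
$$p(\varphi)=\int\psi\,d\bar Q_\varphi=\int\mathsf n(\tau)\Psi(\tau,\varphi+\omega\tau)\,d\tau$$
is continuous and $2\pi$-periodic. Its $j$th Fourier coefficient is
$$p_j=\int\mathsf n(\tau)\Psi_j(\tau)e^{ij\omega\tau}d\tau,\qquad\text{where}\quad\Psi_j(\tau)=\frac1{2\pi}\int_0^{2\pi}\Psi(\tau,\varphi)e^{-ij\varphi}d\varphi.$$
By Lemma 3, $\Psi_j$ is holomorphic and bounded by $C$ on the strip. For $j\ne0$, move the contour to $\operatorname{Im}\tau=\operatorname{sign}(j)\,a/2$. This gives $|p_j|\le Ce^{-a|j|\omega/2}$. The Fourier series converges absolutely, so $|p(0)-p(\pi)|\le Ce^{-a\omega/2}$. Taking the supremum over $\psi$,
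$$\|\bar Q_0-\bar Q_\pi\|_{\mathrm{TV}}\le Ce^{-a\omega/2}.$$

**Step 4: conclusion.** Choose $\omega=(4/a)\log n$. The total variation distance between the laws of the two samples of $n$ curves is at most $Cne^{-a\omega/2}=C/n$. By Step 2 and the two-point bound (Tsybakov, 2009, Theorem 2.2), each of the two risks is at least $c\,\omega^{-s}$ for large $n$. □

## References

Bandeira, A. S., Niles-Weed, J., and Rigollet, P. (2020). Optimal rates of estimation for multi-reference alignment. *Mathematical Statistics and Learning*, 2(1):25–75.

Beran, R. and Hall, P. (1992). Estimating coefficient distributions in random coefficient regressions. *Ann. Statist.*, 20(4):1970–1984.

Bigot, J. and Gadat, S. (2010). A deconvolution approach to estimation of a common shape in a shifted curves model. *Ann. Statist.*, 38(4):2422–2464.

Bontemps, D. and Gadat, S. (2014). Bayesian methods for the shape invariant model. *Electron. J. Statist.*, 8(1):1522–1568.

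Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. *Ann. Statist.*, 39(5):2330–2355.

Chakraborty, A. and Panaretos, V. M. (2021). Functional registration and local variations: identifiability, rank, and tuning. *Bernoulli*, 27(2):1103–1130.

Claeskens, G., Devijver, E., and Gijbels, I. (2021). Nonlinear mixed effects modeling and warping for functional data using B-splines. *Electron. J. Statist.*, 15(2):5245–5282.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.*, 19(3):1257–1272.

Gaillac, C. and Gautier, E. (2022). Adaptive estimation in the linear random coefficients model when regressors have limited variation. *Bernoulli*, 28(1):504–524.

Gervini, D. and Carter, P. A. (2014). Warped functional analysis of variance. *Biometrics*, 70(3):526–535.

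Karatzas, I. and Shreve, S. E. (1991). *Brownian Motion and Stochastic Calculus*. Springer, second edition.

Kneip, A. and Gasser, T. (1992). Statistical tools to analyze data representing a sample of curves. *Ann. Statist.*, 20(3):1266–1305.

Marron, J. S., Ramsay, J. O., Sangalli, L. M., and Srivastava, A. (2015). Functional data analysis of amplitude and phase variation. *Statist. Sci.*, 30(4):468–484.

Rakêt, L. L., Sommer, S., and Markussen, B. (2014). A nonlinear mixed-effects model for simultaneous smoothing and registration of functional data. *Pattern Recognition Letters*, 38:1–7.

Tang, R. and Müller, H.-G. (2008). Pairwise curve synchronization for functional data. *Biometrika*, 95(4):875–889.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wagner, H. and Kneip, A. (2019). Nonparametric registration to low-dimensional function spaces. *Computational Statistics & Data Analysis*, 138:49–63.
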